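\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[ruled]{algorithm2e}

\newcommand{\tn}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\tX}{\tn{X}}
\newcommand{\tY}{\tn{Y}}
\newcommand{\tD}{\tn{D}}
\newcommand{\hX}{\widehat{\tn{X}}}
\newcommand{\Tk}{\mathscr{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{{\sf T}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\tSVD}{tSVD}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Quasi-Optimal Coupled Tucker Approximation:\\ SVD-based algorithms and sharp hardness thresholds}
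\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The truncated higher-order SVD approximates any third-order tensor within a factor 3 of the best squared error. We ask whether the coupled Tucker problem of hyperspectral super-resolution admits a similar algorithm.
At prescribed ranks $(R_1,R_2,R_3)$, we show that it is NP-hard to approximate within any factor, even for pansharpening, although exact fitting reduces to computing matrix ranks.
With $K_M$ multispectral bands, six SVDs give a constant factor, depending only on the sensors, at ranks $(R_1,R_2,R_3+K_M)$ or $(2R_1,2R_2,R_3)$.
At the prescribed ranks, one can achieve a factor linear in the conditioning of the core equations.
All three relaxations are sharp unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

Hyperspectral super-resolution (HSR) combines two pictures of one scene \cite{Yokoya}. A multispectral image (MSI) has many pixels and a small number $K_M$ of bands, while a hyperspectral image (HSI) has many bands and few pixels. One looks for a super-resolution image (SRI) with the pixels of the first and the bands of the second. The case $K_M=1$ is called pansharpening.

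Tensor methods fit one low-rank model to both images. Recovery from noiseless data has been proved for the canonical polyadic \cite{Kanatsoulis}, Tucker \cite{PUCB} and block-term \cite{Ding} models, and for extensions that allow variability \cite{Borsoi,DingFu}.
For the Tucker model, Pr\'evost, Usevich, Comon and Brie \cite{PUCB} pose a coupled least-squares problem and give a closed-form algorithm, SCOTT, patterned after the truncated higher-order SVD (HOSVD). SCOTT is exact under their recoverability conditions and suboptimal in general. They observe that real scenes are only approximately of low rank, and they trace a loss of accuracy to the conditioning of the equations for the core tensor.

For a single tensor, the HOSVD has a guarantee that needs no assumption on the data. Its squared error is at most three times the optimum \cite{HOSVD,Grasedyck}, although the optimum itself is NP-hard to find \cite{HillarLim}.
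\emph{Does the coupled problem admit such an algorithm?}
To our knowledge, this question has not been considered.

The closest results concern missing entries, since the two images amount to two overlapping subtensors of the SRI \cite{PUCB}.
Low-rank approximation with missing entries is NP-hard \cite{GillisGlineur,Hardt,ChawinHaviv}, but these reductions encode a graph in the pattern of observed entries, which a union of two boxes cannot do.
On the positive side, one can split a pattern into boxes and approximate each box separately, an idea used in \cite{Musco}. Here this gives a constant factor at the price of doubling all three ranks.
The error bounds for Cross tensor completion \cite{Zhang} assume that the overlap has the full multilinear rank and that its singular values dominate the noise.

In this paper, we answer the question. At the prescribed ranks, no polynomial-time algorithm achieves any finite factor unless $\mathrm{P}=\mathrm{NP}$. This holds for every fixed $K_M\ge1$ and for ranks inside the recoverability region of \cite{PUCB}. In contrast, the existence of an exact fit is decided by nine matrix ranks.
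We then show that SVD-based algorithms are quasi-optimal under any one of three relaxations:
\begin{itemize}
\item the spectral rank may increase by $K_M$;
\item both spatial ranks may double;
\item the factor may grow as $1/\mu$, where $\mu$ is the smallest eigenvalue of the normalized core equations of the tensor used for comparison.
\end{itemize}
None of these can be weakened. The problem remains NP-hard if we allow, \emph{all at once}, $K_M-1$ extra spectral dimensions, a factor $2-\varepsilon$ on one spatial rank, no bound on the other, and a factor $1/\mu^{1-\varepsilon}$ on the cost.

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:fusion} recalls the results of \cite{PUCB} and treats exact fitting. The algorithms are given in Section~\ref{sec:alg} and the matching lower bounds in Section~\ref{sec:hard}. Section~\ref{sec:ex} has two examples, and the appendices prove a technical lemma.

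\section{Background and notation}\label{sec:notation}

\subsection{Basic notation}
Vectors, matrices and tensors are written $\m a$, $\m A$ and $\tn A$, and $\m e_j$ is a standard basis vector. The Frobenius norm is $\|\cdot\|$ and the spectral norm is $\|\cdot\|_2$. The singular values $\sigma_1\ge\sigma_2\ge\cdots$ are continued by zeros, and $\m A^\dagger$ is the pseudoinverse.

For a matrix $\m A$ with $n$ rows, $\tSVD_R(\m A)$ consists of its $\min(R,n)$ leading \emph{left} singular vectors. We write $\tail_R(\m A)$ for the squared distance from $\m A$ to the matrices of rank at most $R$. It does not increase when $\m A$ is multiplied on either side by an orthogonal projector.

\subsection{Tensor decompositions}
The unfolding $\m X_{(d)}$ has the mode-$d$ fibers of $\tX$ as columns, and $\tX\bullet_d\m A$ multiplies each of these fibers by $\m A$. For $\m R=(R_1,R_2,R_3)$, let $\Tk(\m R)$ be the set of tensors with $\rank\m X_{(d)}\le R_d$ for $d=1,2,3$.

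Commuting orthogonal projectors satisfy
\begin{equation}\label{eq:proj}
\|\m x-\m\Pi_1\cdots\m\Pi_s\m x\|^2\le\sum_{i=1}^s\|\m x-\m\Pi_i\m x\|^2 .
\end{equation}
The truncated HOSVD projects each mode $d$ of a tensor $\tn A$ onto the range of $\tSVD_{R_d}(\m A_{(d)})$. By \eqref{eq:proj}, its result $\widehat{\tn A}\in\Tk(\m R)$ satisfies
\begin{equation}\label{eq:hosvd}
\|\tn A-\widehat{\tn A}\|^2\le3\|\tn A-\tX\|^2\quad\text{for all }\tX\in\Tk(\m R).
\end{equation}

\subsection{Degradation model and approximation problem}
The data are an MSI $\tY_M\in\RR^{I\times J\times K_M}$ and an HSI $\tY_H\in\RR^{I_H\times J_H\times K}$. The degradation matrices $\m P_1\in\RR^{I_H\times I}$, $\m P_2\in\RR^{J_H\times J}$ and $\m P_M\in\RR^{K_M\times K}$ are known and have full row rank. For a weight $\lambda>0$, the cost of a candidate $\tX\in\RR^{I\times J\times K}$ is
\begin{equation}\label{eq:cost}
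\begin{split}
f(\tX)={}&\|\tY_H-\tX\bullet_1\m P_1\bullet_2\m P_2\|^2\\
&+\lambda\|\tY_M-\tX\bullet_3\m P_M\|^2 .
\end{split}
\end{equation}
Given $\m R\le(I,J,K)$, the coupled Tucker problem of \cite{PUCB} is to minimize $f$ over $\Tk(\m R)$. We denote the infimum by $f^*$.

By the \emph{selection model} we mean the special case where $\lambda=1$ and each degradation matrix has the form $[\m I\ \ \m 0]$.

\section{Tucker-based data fusion}\label{sec:fusion}

\subsection{Standard form}
In each mode, we use as coordinates a full basis of right singular vectors of the degradation matrix. This preserves norms and ranks. We call the first $I_H$, $J_H$ and $K_M$ indices of the respective modes \emph{inner}, and the others \emph{outer}. The inner rows of a matrix $\m U$ form $\m U^{\inn}$.

In these coordinates, the quadratic part of $f$ is diagonal, with weights
\[
w_{ijk}=\sigma_i^2(\m P_1)\sigma_j^2(\m P_2)+\lambda\sigma_k^2(\m P_M).
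\]
They are positive exactly on
\[
\Omega=\{(i,j,k): i,j\text{ are both inner, or }k\text{ is inner}\}.
\]
We write $\tX_\Omega$ for $\tX$ with the entries outside $\Omega$ set to zero. Let $\tD=\tD_\Omega$ be the unconstrained minimizer of $f$ of least norm. Then
\[
f(\tX)=f(\tD)+\sum_{\Omega}w_{ijk}(\mathcal X_{ijk}-\mathcal D_{ijk})^2 .
\]
We put
\[
g(\tX)=\|\tX_\Omega-\tD\|^2,\qquad \kappa=\frac{\max_\Omega w_{ijk}}{\min_\Omega w_{ijk}} .
\]
For $C\ge1$, it follows that
\begin{equation}\label{eq:transfer}
\begin{split}
&g(\hX)\le Cg(\tX)+\eta\\
&\qquad\Longrightarrow\ f(\hX)\le C\kappa f(\tX)+\eta\max w_{ijk}.
\end{split}
\end{equation}
The number $\kappa$ depends only on the degradation matrices and on $\lambda$. In the selection model, $\kappa\le2$.

Sort the rows of the $d$th unfolding into inner and outer ones. Sort its columns according to whether they lie in $\Omega$ entirely, only in the inner rows, or not at all. The known entries of $\m D_{(d)}$ then form the pattern
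\begin{equation}\label{eq:blocks}
\begin{bmatrix}\m A_d&\m B_d&?\\ \m C_d&?&?\end{bmatrix},
\end{equation}
where the last block column is empty for $d=3$.

\subsection{SCOTT and recoverability}\label{sec:scott}
SCOTT takes its two spatial factors from truncated SVDs of the MSI and its spectral factor from a truncated SVD of the HSI. It then minimizes $f$ over the core.

For $\tX\ne\m0$, let $\m U,\m V,\m W$ be orthonormal bases of the column spaces of its three unfoldings. Put $\alpha=\min_{\|\m x\|=1}\|\m U^{\inn}\m x\|$, and define $\beta$ and $\gamma$ in the same way from $\m V$ and $\m W$. We call
\[
\mu(\tX)=\alpha^2\beta^2+\gamma^2\in[0,2]
\]
the \emph{visibility} of $\tX$. In the selection model, it is the smallest eigenvalue of the normal equations for the core when the factors are $\m U,\m V,\m W$.

In these terms, \cite[Theorem~V.1]{PUCB} gives the following. Let the data be noiseless images of a tensor $\tY$ of multilinear rank $\m R$. Assume that
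\begin{equation}\label{eq:persist}
\begin{split}
&\rank(\m Y_M)_{(1)}=R_1,\quad \rank(\m Y_M)_{(2)}=R_2,\\
&\rank(\m Y_H)_{(3)}=R_3,
\end{split}
\end{equation}
and that $\mu(\tY)>0$. Then $\tY$ is the only zero of $f$ in $\Tk(\m R)$. By \cite[Theorem~V.4]{PUCB}, a generic $\tY$ is recoverable in particular when
\begin{equation}\label{eq:region}
R_1=R_2\le\min(I_H,J_H),\qquad R_3\le R_1R_2 .
\end{equation}

\subsection{Exact fitting}
The three ranks of an exact fit can be minimized simultaneously. The formula below is classical for a single matrix \cite{Woerdeman}.

\begin{proposition}\label{prop:exact}
There is an $\tX\in\Tk(\m R)$ with $f(\tX)=0$ if and only if $f(\tD)=0$ and, for $d=1,2,3$,
\[
R_d\ge r_d:=\rank[\m A_d\ \m B_d]+\rank\begin{bmatrix}\m A_d\\ \m C_d\end{bmatrix}-\rank\m A_d .
\]
\end{proposition}
\begin{proof}
Take rows of $\m C_d$ that are independent modulo the rows of $\m A_d$. In any completion of \eqref{eq:blocks}, they extend to rows that are independent modulo the inner rows. This proves necessity.

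For sufficiency, put
\[
\m T_d=\begin{bmatrix}\m I&\m0\\-\m C_d\m A_d^\dagger&\m I\end{bmatrix},\quad
\tD'=(\tD\bullet_1\m T_1\bullet_2\m T_2\bullet_3\m T_3)_\Omega .
\]
Replacing an outer index by an inner one never leads out of $\Omega$. Hence $(\tX\bullet_d\m T_d^{\pm1})_\Omega$ depends only on $\tX_\Omega$, and
$\tX=\tD'\bullet_1\m T_1^{-1}\bullet_2\m T_2^{-1}\bullet_3\m T_3^{-1}$
satisfies $\tX_\Omega=\tD$.

For the same reason, the blocks $[\m A_d'\ \m B_d']$ and $\m C_d'$ of $\tD'$ arise by column operations from $[\m A_d\ \m B_d]$ and $\m C_d(\m I-\m A_d^\dagger\m A_d)$, respectively. The ranks of these two matrices add up to $r_d$, and all other entries of $\m D'_{(d)}$ vanish. Thus $\rank\m X_{(d)}=\rank\m D'_{(d)}\le r_d$.
\end{proof}

\section{Quasi-optimal SVD-based algorithms}\label{sec:alg}

\subsection{An algorithm with relaxed ranks}
Let $S=\{3\}$ or $S=\{1,2\}$ be the set of modes whose rank may increase. For either choice,
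\begin{equation}\label{eq:S}
\parbox{0.8\columnwidth}{a position lies in $\Omega$ if and only if all its indices in $S$ are inner, or all its indices outside $S$ are inner.}
\end{equation}
Algorithm~\ref{alg:relaxed} first compresses inner and outer indices separately, which preserves the pattern $\Omega$. It then truncates the image that has full resolution in the modes outside $S$, and uses the resulting factors to extend the remaining data. We write $\bullet_{d\notin S}$ for the product over these modes.

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$\tD$; $\m R$, $S$, $\tau\in[0,1]$}
\Output{$\hX\in\RR^{I\times J\times K}$}
1. For $d=1,2,3$:\\
\quad $\m Q_d\leftarrow\tSVD_{R_d}([\m A_d\ \m B_d])$,\\
\quad $\m Q_d'\leftarrow\tSVD_{R_d}(\m C_d)$ if $d\in S$, else $\m Q'_d\leftarrow\m I$,\\
\quad $\m\Pi_d\leftarrow\Diag(\m Q_d\m Q_d^\T,\ \m Q_d'\m Q_d'^{\T})$.\\
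2. $\tD'\leftarrow\tD\bullet_1\m\Pi_1\bullet_2\m\Pi_2\bullet_3\m\Pi_3$. Write $\tD'=\tn L+\tn N$, where $\tn L$ keeps the entries whose indices in $S$ are all inner.\\
3. For $d\notin S$:\\
\quad $\m U_d\leftarrow\tSVD_{R_d}(\m L_{(d)})$, within the range of $\m\Pi_d$,\\
\quad $\widetilde{\m U}_d\leftarrow\m U_d+\tau\left[\begin{smallmatrix}\m Q_d&\m0\\ \m0&\m0\end{smallmatrix}\right]$,\quad
$\m G_d\leftarrow[\,\widetilde{\m U}_d(\widetilde{\m U}_d^{\inn})^\dagger\ \ \m0\,]$.\\
4. $\hX\leftarrow\tn L\bullet_{d\notin S}(\widetilde{\m U}_d\m U_d^\T)+\tn N\bullet_{d\notin S}\m G_d$.
\caption{Fusion with relaxed ranks}\label{alg:relaxed}
\end{algorithm}

Step 3 is well defined, because the range of $\m\Pi_d$ contains the columns of $\m L_{(d)}$ and has dimension at least $R_d$. The matrices $\m G_d$ are square.

We call $\tau$ \emph{admissible} if $\widetilde{\m U}_d^{\inn}$ and $\m Q_d$ have the same range for all $d\notin S$. The first range is always contained in the second. Moreover,
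$\m Q_d^\T\widetilde{\m U}_d^{\inn}=\m Q_d^\T\m U_d^{\inn}+\tau[\m I\ \ \m0]$
has full row rank except for at most $R_d$ values of $\tau$. So all but finitely many $\tau$ are admissible.

\begin{theorem}\label{thm:relaxed}
For arbitrary data and admissible $\tau$, the output of Algorithm~\ref{alg:relaxed} has the following properties.
\begin{enumerate}
\item If $S=\{3\}$, then $\hX\in\Tk(R_1,R_2,R_3+\min(R_3,K_M))$. If $S=\{1,2\}$, then $\hX\in\Tk(2R_1,2R_2,R_3)$.
\item For every $\tX\in\Tk(\m R)$,
\[
\sqrt{g(\hX)}\le\sqrt{5g(\tX)}+3\tau\|\tD\| .
\]
Hence, for any $\eta>0$, a small enough $\tau$ gives $f(\hX)\le5\kappa f^*+\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Proof of 1)} For $d\notin S$, the mode-$d$ fibers of both terms in step 4 lie in the range of $\widetilde{\m U}_d$, which has $R_d$ columns. For $d\in S$, they lie in the range of $\m\Pi_d$. Its dimension is the total number of columns of $\m Q_d$ and $\m Q'_d$.

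\emph{Proof of 2)} Put $e^2=g(\tX)$. The blocks $[\m A_d\ \m B_d]$ and $\m C_d$ are disjoint and fully known. The corresponding blocks of $\m X_{(d)}$ have rank at most $R_d$. Therefore
\[
\|\tD-\tD\bullet_d\m\Pi_d\|^2\le\tail_{R_d}([\m A_d\ \m B_d])+\tail_{R_d}(\m C_d)\le e^2,
\]
and \eqref{eq:proj} gives $\|\tD-\tD'\|^2\le3e^2$.

Let $\Omega_S\subset\Omega$ be the box where all indices in $S$ are inner. The $\m\Pi_d$ are block diagonal. Hence $\tD'$ is supported on $\Omega$, and $\tn L$ is obtained by applying the $\m\Pi_d$ to the part of $\tD$ on $\Omega_S$. That part is within distance $e$ of the corresponding part of $\tX$, so $\tail_{R_d}(\m L_{(d)})\le e^2$. By \eqref{eq:proj},
\[
\|\tn L-\tn L'\|^2\le2e^2,\quad\text{where }\tn L'=\tn L\bullet_{d\notin S}(\m U_d\m U_d^\T).
\]
Both $\tn L$ and $\tn L'$ are fixed by all the $\m\Pi_d$. Thus $\tn L-\tn L'$ is orthogonal to $\tD-\tD'$, and
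\begin{equation}\label{eq:five}
\|\tD-\tn L'-\tn N\|^2\le5e^2 .
\end{equation}

The first term of step 4 differs from $\tn L'$ by at most $((1+\tau)^2-1)\|\tn L\|\le3\tau\|\tD\|$.
The second term vanishes on $\Omega_S$, as $\tn N$ does, because the $\m G_d$ act only on modes outside $S$. On the rest of $\Omega$, all indices outside $S$ are inner by \eqref{eq:S}. By admissibility, the inner rows of $\m G_d$ are $[\m Q_d\m Q_d^\T\ \ \m0]$, which are also the inner rows of $\m\Pi_d$. So the second term equals $\tn N$ on all of $\Omega$.

With \eqref{eq:five}, this proves the bound on $g$. The bound on $f$ follows from \eqref{eq:transfer}.
\end{proof}

For either $S$, the algorithm uses six truncated SVDs, each on at most $|\Omega|$ data entries. If $R_3=K$, or if $(R_1,R_2)=(I,J)$, then one of the two versions stays within the prescribed ranks. The hardness proved below therefore comes from imposing spatial and spectral constraints together.

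\subsection{An algorithm with prescribed ranks}
Call a matrix an \emph{extension} if its inner rows form an identity matrix. Algorithm~\ref{alg:exact} compresses one image and extends it by regression on the other. Reconstruction by such matrices is used in \cite{Caiafa,Zhang}. Here the regressions are performed one after another, which gives a bound with no assumption on the noise or on the singular values of the overlap.

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$\tD$; $\m R$}
\Output{$\hX\in\Tk(\m R)$}
Put $\tn H=\tD_{1:I_H,1:J_H,:}$ and $\tn M=\tD_{:,:,1:K_M}$. All minima are over extensions $\m E$.\\
1. $\widehat{\tn H},\widehat{\tn M}\leftarrow$ truncated HOSVDs of $\tn H,\tn M$.\\
2. $\tn O\leftarrow\widehat{\tn H}_{:,:,1:K_M}$,\\
\quad $\m E_1\leftarrow\argmin\|\tn M_{:,1:J_H,:}-\tn O\bullet_1\m E\|$,\\
\quad $\m E_2\leftarrow\argmin\|\tn M-\tn O\bullet_1\m E_1\bullet_2\m E\|$,\\
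\quad $\tX_a\leftarrow\widehat{\tn H}\bullet_1\m E_1\bullet_2\m E_2$.\\
3. $\m E_3\leftarrow\argmin\|\tn H-\widehat{\tn M}_{1:I_H,1:J_H,:}\bullet_3\m E\|$,\\
\quad $\tX_b\leftarrow\widehat{\tn M}\bullet_3\m E_3$.\\
4. $\hX\leftarrow$ whichever of $\tX_a,\tX_b$ has the smaller $g$.
\caption{Fusion with prescribed ranks}\label{alg:exact}
\end{algorithm}

\begin{theorem}\label{thm:exact}
For arbitrary data, the output of Algorithm~\ref{alg:exact} satisfies
\[
f(\hX)\le60\,\kappa\,\frac{f(\tX)}{\mu(\tX)}
\]
for every $\tX\in\Tk(\m R)$ with $\mu(\tX)>0$.
\end{theorem}
\begin{proof}
Put $e^2=g(\tX)$, and use the notation of Section~\ref{sec:scott} for $\tX$. By \eqref{eq:hosvd}, both HOSVD errors are at most $2e$. Hence $\widehat{\tn H}$ and $\widehat{\tn M}$ are within $3e$ of the corresponding subtensors of $\tX$.

If $\alpha>0$, let $\m E_1^*$ be the extension whose outer rows are $\m U^{\mathrm{out}}(\m U^{\inn})^\dagger$. It maps the inner part of each mode-1 fiber of $\tX$ to the whole fiber. Since
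\[
\|\m U^{\mathrm{out}}\m x\|^2=\|\m x\|^2-\|\m U^{\inn}\m x\|^2\le(\alpha^{-2}-1)\|\m U^{\inn}\m x\|^2,
\]
we have $\|\m E_1^*\|_2\le1/\alpha$. Define $\m E_2^*$ and $\m E_3^*$ in the same way.

Suppose that $\alpha\beta>0$. Comparison with $\m E_1^*$ shows that the residual of the first regression is at most $e+3e/\alpha$. So $\tn O\bullet_1\m E_1$ is within $5e/\alpha$ of $\tX_{:,1:J_H,1:K_M}$. Comparison with $\m E_2^*$ now bounds the residual of the second regression by $e+5e/(\alpha\beta)\le6e/(\alpha\beta)$. The HSI part of $\tX_a$ is $\widehat{\tn H}$, so
\[
\alpha^2\beta^2g(\tX_a)\le(4+36)e^2 .
\]
Similarly, if $\gamma>0$, the residual in step 3 is at most $4e/\gamma$, and
\[
\gamma^2g(\tX_b)\le(4+16)e^2 .
\]
Each inequality is trivial when its coefficient on the left vanishes. Adding them gives $\mu(\tX)g(\hX)\le60g(\tX)$, and \eqref{eq:transfer} concludes the proof.
\end{proof}

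Both algorithms retain exact recovery.

\begin{corollary}
Let the data be noiseless images of a tensor $\tY$ of multilinear rank $\m R$, and assume \eqref{eq:persist}. Algorithm~\ref{alg:exact} returns $\tY$ if $\mu(\tY)>0$. Algorithm~\ref{alg:relaxed} with $\tau=0$ returns $\tY$ if $S=\{3\}$ and $\alpha\beta>0$, or if $S=\{1,2\}$ and $\gamma>0$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:exact} gives $f(\hX)=0$, so the first claim follows from the uniqueness result in Section~\ref{sec:scott}.
In Algorithm~\ref{alg:relaxed}, all truncations are exact. For $d\notin S$, the matrix $\m U_d$ spans the mode-$d$ fibers of $\tY$ by \eqref{eq:persist}, and $\m U_d^{\inn}$ has full column rank. Hence $\m G_d$ restores each such fiber from its inner part, and step 4 gives $\tY$.
\end{proof}

\begin{remark}\label{rem:bits}
Exact SVDs are not needed. In Algorithm~\ref{alg:relaxed}, one can use rational orthonormal bases with nearly minimal truncation errors, formed from rational Householder reflections. The loss is absorbed in $\eta$. In Algorithm~\ref{alg:exact}, it suffices to use rational projectors whose squared truncation errors are within a factor $4/3$ of the minimum. For rational $\tD$, both algorithms thus take polynomial time in the bit model.
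\end{remark}

\section{Hardness of the coupled Tucker problem}\label{sec:hard}

\subsection{The reduction}
Our main result is a reduction from 3-SAT. Throughout, $K_M$ and $\varepsilon$ are constants, and $\poly$ denotes a polynomial in the size of the formula, which may change from line to line.

\begin{theorem}\label{thm:hard}
Fix $K_M\ge1$ and $0<\varepsilon<1$. From a 3-CNF formula $\Phi$ one can construct, in polynomial time, two instances of the selection model, called \emph{square} and \emph{rectangular}. Their data are rational and have norm at most $\poly$. The ranks of the square instance satisfy \eqref{eq:region}. Each instance has the following properties.
\begin{enumerate}
\item If $\Phi$ is satisfiable, then for every $0<t\le1$ there is an $\tX_t\in\Tk(\m R)$ with
\[
f(\tX_t)\le t^2\,\poly,\qquad\|\tX_t\|\le t^{-2}\,\poly .
\]
In the rectangular instance, also $\mu(\tX_t)\ge t^2/\poly$.
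\item If $\Phi$ is unsatisfiable, then $f(\tX)\ge1/\poly$ for all
\[
\tX\in\Tk(aR_1,\ J,\ R_3+K_M-1).
\]
Here $a=1$ in the square instance and $a=2-\varepsilon$ in the rectangular one.
\end{enumerate}
\end{theorem}

The idea is the following. A spectral rank below $R_3+K_M$ forces some combination of the MSI bands to equal a combination of the other bands. The spatial ranks bound the matrix rank of this single image. A good fit thus locates a matrix of low rank in the span of the HSI bands, which is a MinRank problem \cite{Buss}. We set the data to zero on the overlap, so that they do not reveal the right combination. An approximate fit can still use a very small multiple of it.

We need the following quantitative form of MinRank, proved in Appendices~\ref{app:moment} and~\ref{app:compress}.

\begin{lemma}\label{lem:pencil}
Fix $q\ge1$ and $0<\varepsilon'<1$. From $\Phi$ one can compute, in polynomial time, positive integers $p,n,m,r$ and rational linear maps
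\[
\m\Psi:\RR^p\to\RR^{n\times m},\qquad\pi:\RR^p\to\RR^q
\]
of norm at most $\poly$. Here $p\le m^2$, $r\le\varepsilon'n$, and $2^q$ divides $n$, $m$ and $r$. Moreover:
\begin{enumerate}
\item If $\Phi$ is satisfiable, there are vectors $\m c_1,\ldots,\m c_q$ and matrices $\m N_1=[\,*\ \ \m I_{n-r}]$, $\m N_2=[\,*\ \ \m I_{m-r}]$, all of norm at most $\poly$, such that for every $j$
\[
\pi(\m c_j)=\m e_j,\quad\m N_1\m\Psi(\m c_j)=\m0,\quad\m\Psi(\m c_j)\m N_2^\T=\m0 .
\]
\item Otherwise, $\sigma_\rho(\m\Psi(\m c))\ge\|\m c\|/\poly$ for all $\m c\in\RR^p$, where $\rho=\lceil(1-\varepsilon')n\rceil$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apply the lemma with $q=K_M$ and $\varepsilon'=\varepsilon/3$. Put $n'=n-r$. Put $m'=m-r$ for the square instance and $m'=0$ for the rectangular one. In the latter case, $\m N_2$ and all blocks with a side of length $m'$ are taken to be empty.

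Consider the Kronecker products of $q$ factors
\[
\m J_j=\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]^{\boxtimes(j-1)}\boxtimes
\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]\boxtimes\m I_2^{\boxtimes(q-j)},\quad 1\le j\le q .
\]
These standard Clifford matrices are symmetric, anticommute and square to $\m I$. Hence $\sum_ju_j\m J_j$ is orthogonal whenever $\|\m u\|=1$. Repeating this matrix along the diagonal, we obtain $\m\Gamma_1(\m u)\in\RR^{n'\times n'}$ and $\m\Gamma_2(\m u)\in\RR^{m'\times m'}$.

Let $\m F_1$ consist of the last $n'$ columns of $\m I_n$, and $\m F_2$ of the last $m'$ columns of $\m I_m$. Define
\begin{align*}
\m Z(\m c)&=\begin{bmatrix}\m\Psi(\m c)&\m F_1\m\Gamma_1(\pi(\m c))\\ \m\Gamma_2(\pi(\m c))\m F_2^\T&\m0\end{bmatrix},\\
\m M(\m u)&=\left[\begin{array}{cc|c}\m0&\m0&\m0\\ \m0&\m0&\m\Gamma_2(\m u)\\ \hline\m0&\m\Gamma_1(\m u)&\m0\end{array}\right].
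\end{align*}
The block rows of $\m M$ have heights $n,m',n'$ and its block columns have widths $m,n',m'$. The lines separate inner from outer indices. Thus we set
\begin{gather*}
R_1=I_H=n+m',\qquad R_2=J_H=m+n',\qquad R_3=p,\\
I=I_H+n',\qquad J=J_H+m',\qquad K=q+p .
\end{gather*}
The MSI has the bands $\m M(\m e_1),\ldots,\m M(\m e_q)$. The HSI has $q$ zero bands followed by $\m Z(\m e_1),\ldots,\m Z(\m e_p)$. Both images vanish on their overlap.

In the square instance, $R_1=R_2=n+m-r\ge m$ and $R_3\le m^2$, so \eqref{eq:region} holds.

\emph{Proof of 1)} Let $\tn H_t$ be the HSI with its zero bands replaced by $t\m Z(\m c_1),\ldots,t\m Z(\m c_q)$. The new bands are combinations of the other $p$, so $\tn H_t\in\Tk(\m R)$. Put $\tX_t=\tn H_t\bullet_1\m E_1\bullet_2\m E_2\in\Tk(\m R)$, where
\[
\m E_1=\begin{bmatrix}\m I_{I_H}\\ t^{-1}[\m N_1\ \ \m0]\end{bmatrix},\qquad
\m E_2=\begin{bmatrix}\m I_{J_H}\\ t^{-1}[\m N_2\ \ \m0]\end{bmatrix}.
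\]
Since $\m N_1\m F_1=\m I$ and $\m N_2\m F_2=\m I$, the lemma gives
\begin{gather*}
[\m N_1\ \ \m0]\,\m Z(\m c_j)=[\m0\ \ \m\Gamma_1(\m e_j)],\\
\m Z(\m c_j)\begin{bmatrix}\m N_2^\T\\ \m0\end{bmatrix}=\begin{bmatrix}\m0\\ \m\Gamma_2(\m e_j)\end{bmatrix},\qquad
\m N_1\m\Psi(\m c_j)\m N_2^\T=\m0 .
\end{gather*}
Hence, for $j\le q$, band $j$ of $\tX_t$ is $\m M(\m e_j)+\Diag(t\m Z(\m c_j),\m0)$. The only errors lie in the overlap, and
\[
f(\tX_t)=2t^2\sum_{j=1}^q\|\m Z(\m c_j)\|^2\le t^2\,\poly .
\]
The norm bound follows from $\|\m E_d\|_2\le\poly/t$.

Every combination of mode-1 fibers of $\tX_t$ has the form $\m E_1\m y$, with inner part $\m y$. So $\alpha\ge1/\|\m E_1\|_2$. In the rectangular instance, $J=J_H$ and $\beta=1$, which gives $\mu(\tX_t)\ge t^2/\poly$.

\emph{Proof of 2)} By the lemma, $\sigma_\rho(\m\Psi(\m c))\ge\delta\|\m c\|$ with $\delta=1/\poly\le1$. Let $\tX$ have spectral rank at most $R_3+K_M-1=K-1$, and suppose that $f(\tX)=e^2$ with $0\le e\le\delta/2$.

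The $K$ bands of $\tX$ are linearly dependent. So there is a nonzero pair $(\m u,\m c)\in\RR^q\times\RR^p$ with
\begin{equation}\label{eq:G}
\m G:=\sum_{j=1}^qu_j\tX_{:,:,j}=\sum_{l=1}^pc_l\tX_{:,:,q+l}.
\end{equation}
Split $\m G$ into blocks $\m G_{11},\m G_{12},\m G_{21},\m G_{22}$ by inner and outer indices. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:close}
\|\m G-\m M(\m u)\|\le e\|\m u\|,\qquad\|\m G_{11}-\m Z(\m c)\|\le e\|\m c\| .
\end{equation}
The inner block of $\m M(\m u)$ is zero, so
\[
\delta\|\m c\|\le\|\m Z(\m c)\|\le e(\|\m u\|+\|\m c\|).
\]
This implies $\|\m c\|\le\|\m u\|$, and we may normalize $\|\m u\|=1$. If $\m c=\m0$, then $\m G=\m0$ by \eqref{eq:G}. That contradicts \eqref{eq:close}, since $\|\m M(\m u)\|\ge1$. Hence $s=\|\m c\|$ lies in $(0,1]$.

Divide the inner rows of $\m G$ by $s$ and multiply its outer columns by $s$. The result
\[
\m G'=\begin{bmatrix}\m G_{11}/s&\m G_{12}\\ \m G_{21}&s\m G_{22}\end{bmatrix}
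\]
has the same rank as $\m G$. The lower right block of $\m M(\m u)$ is zero and $s\le1$. So \eqref{eq:close} gives $\|\m G'-\m G_0\|\le2e$, however small $s$ is, where
\begin{align*}
\m G_0&=\m M(\m u)+\Diag(\m Z(\m c/s),\m0)\\
&=\begin{bmatrix}\m\Psi(\m c/s)&*&\m0\\ {*}&\m0&\m\Gamma_2(\m u)\\ \m0&\m\Gamma_1(\m u)&\m0\end{bmatrix}.
\end{align*}
The starred blocks have norm at most $\poly$, and the $\m\Gamma_d(\m u)$ are orthogonal. One block row operation and one block column operation therefore remove the stars. These operations and their inverses have norm at most $\poly$. What remains is the direct sum of $\m\Psi(\m c/s)$ and two orthogonal matrices. Consequently
\[
\sigma_{\rho+n'+m'}(\m G_0)\ge\delta'=1/\poly ,
\]
where $\delta'$ does not depend on $\m u$ or $\m c$. If $2e<\delta'$, then
\[
\rank\m G\ge\rho+n'+m'=R_1+\rho-r>R_1+(1-\varepsilon)n .
\]
By \eqref{eq:G}, $\rank\m X_{(1)}\ge\rank\m G$. This exceeds $R_1$. In the rectangular instance $n=R_1$, so it exceeds $(2-\varepsilon)R_1$. Thus every $\tX$ in the stated set has $f(\tX)\ge\min(\delta,\delta')^2/4$.
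\end{proof}

\subsection{Sharp thresholds}
The square instance shows that Proposition~\ref{prop:exact} has no efficient counterpart for the infimum, unless $\mathrm P=\mathrm{NP}$.

\begin{corollary}\label{cor:zero}
For every fixed $K_M\ge1$, it is NP-hard to distinguish $f^*=0$ from $f^*\ge1/\poly$, even for ranks in the recoverability region \eqref{eq:region}. In particular, $f^*$ is NP-hard to approximate within any factor.
\end{corollary}

The rectangular instance matches both algorithms of Section~\ref{sec:alg}.

\begin{corollary}\label{cor:sharp}
Fix $K_M\ge1$, numbers $a_1,a_2\ge1$ and an integer $b\ge0$. Consider algorithms for the selection model that receive rational data, ranks $\m R$ and a tolerance $\eta>0$, run in time polynomial in the input size and $1/\eta$, and return
\[
\hX\in\Tk(a_1R_1,\ a_2R_2,\ R_3+b).
\]
\begin{enumerate}
\item If $b\ge K_M$ or $\min(a_1,a_2)\ge2$, such an algorithm can guarantee $f(\hX)\le10f^*+\eta$.
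\item Otherwise, consider the guarantee
\begin{equation}\label{eq:oracle}
f(\hX)\le C\,\frac{f(\tX)}{\mu(\tX)^{\theta}}+\eta
\end{equation}
for all $\tX\in\Tk(\m R)$ with $\mu(\tX)>0$. It can be achieved with $\theta=1$ and $C=120$. Unless $\mathrm P=\mathrm{NP}$, it cannot be achieved with $0\le\theta<1$, even if $C$ is an arbitrary finite function of the data. Nor can $f(\hX)\le Cf^*+\eta$.
\end{enumerate}
\end{corollary}
\begin{proof}
The positive statements are Theorems~\ref{thm:relaxed} and~\ref{thm:exact}, with $\kappa\le2$ and Remark~\ref{rem:bits}.

For the negative ones, we have $b\le K_M-1$. By the symmetry of the spatial modes, we may assume that $a_1\le2-\varepsilon$ for some $\varepsilon\in(0,1)$. Run the algorithm on the rectangular instance, with $\eta$ equal to half the lower bound in part 2 of Theorem~\ref{thm:hard}. If $\Phi$ is satisfiable, then $f^*=0$ and
\[
f(\tX_t)/\mu(\tX_t)^\theta\le t^{2-2\theta}\,\poly\to0\qquad(t\to0).
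\]
Either guarantee then gives $f(\hX)\le\eta$. If $\Phi$ is unsatisfiable, then $f(\hX)\ge2\eta$. So the algorithm decides 3-SAT.
\end{proof}

\begin{remark}
Inserting zero slices, inner or outer, preserves both parts of Theorem~\ref{thm:hard} with the original rank bounds. In part 1 we pad $\tX_t$ with zeros, and in part 2 we restrict $\tX$ to the old indices. In particular, if $K_M$ may grow, then Corollary~\ref{cor:zero} also holds with the additional condition $R_3\le K_M$.

The selection model is not essential either. Any degradation matrix of full row rank can be written as $[\m I\ \ \m0]\m T_d$ with $\m T_d$ invertible. Replace the data by $\tY_H\bullet_3\m T_3^{-1}$ and $\tY_M\bullet_1\m T_1^{-1}\bullet_2\m T_2^{-1}$. The new cost of $\tX$ and the old cost of $\tX\bullet_1\m T_1\bullet_2\m T_2\bullet_3\m T_3$ agree up to factors controlled by $\lambda^{\pm1}$ and $\|\m T_d^{\pm1}\|_2$. Hence deciding whether $f^*=0$ is NP-hard for every family of rational degradation matrices of full row rank that can be computed in polynomial time for these sizes.
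\end{remark}

\section{Synthetic examples}\label{sec:ex}
Both examples use the selection model and $\m R=(1,1,1)$. They can be checked by hand.

\subsection{SCOTT is not quasi-optimal}
Let $I=J=4$, $I_H=J_H=3$, $K=2$ and $K_M=1$. Take $\tY=\m e_1\otimes\m e_1\otimes(t,1)^\T$ with small $t>0$. Let the HSI be exact, and let the MSI be the noisy matrix $\Diag(t,3t,2t,0)$. Then $f(\tY)=13t^2$ and $\mu(\tY)\ge1$. Algorithm~\ref{alg:relaxed} with small $\tau$, and Algorithm~\ref{alg:exact}, therefore reach a cost $O(t^2)$.

SCOTT chooses its spatial factors in the span of $\m e_2$ and $\m e_3$, even if all ranks are doubled. Its output vanishes at position $(1,1,2)$, so its cost is at least $1$. It thus satisfies none of the guarantees of Section~\ref{sec:alg}.

\subsection{The infimum need not be attained}
As for matrices with missing entries \cite{GillisGlineur}, a best fit may fail to exist. Let $I=K=2$ and $J=I_H=J_H=K_M=1$. Viewing tensors as $I\times K$ matrices, take the data and candidates
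\[
\begin{bmatrix}0&1\\1&?\end{bmatrix},\qquad\tX_t=\begin{bmatrix}t&1\\1&1/t\end{bmatrix}.
\]
Then $f(\tX_t)=2t^2$, so $f^*=0$. However, $r_1=r_3=2$ in Proposition~\ref{prop:exact}. No exact fit exists at either of the relaxed ranks of Theorem~\ref{thm:relaxed}, so the term $\eta$ there cannot be removed.

\section{Conclusion}
Coupling two images makes Tucker approximation inapproximable at the prescribed ranks, although exact fitting remains easy. A guarantee like that of the HOSVD returns exactly when the spectral rank may increase by the number of multispectral bands, or both spatial ranks may double. Without this slack, the best possible power of the inverse visibility in the approximation factor is one.

These are worst-case results about the fitting cost, and we have not tested the algorithms on real scenes. The hard instances have growing ranks, so the complexity for bounded $R_3$ is left open. We also do not know whether the dependence on $\kappa$ can be removed.

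\appendices
\section{Moment matrices}\label{app:moment}
Moment matrices are used in \cite{GRT} to obtain a gap between rank $1$ and rank $k$ over finite fields. We use the same kind of construction. Since we need a bound on real singular values, we give a full proof.

\begin{lemma}\label{lem:moment}
Fix $k\ge2$. From $\Phi$ one can compute, in polynomial time, a rational basis of a nonzero space $\mathscr H$ of $N\times N$ matrices with the following properties. If $\Phi$ is satisfiable, then $\mathscr H$ contains a matrix $\m v\m v^\T$ with $\m v\in\{0,1\}^N$ and $v_1=1$. Otherwise,
\[
\sigma_k(\m H)\ge\delta_k\max_{i,j}|H_{ij}|\quad\text{for all }\m H\in\mathscr H,
\]
where $\delta_k>0$ depends only on $k$.
\end{lemma}
\begin{proof}
We may assume that $\Phi$ has at least $k$ variables. Write $|s|$ for the number of variables set by a partial assignment $s$. Consider the real functions $\ell$ on partial assignments with $|s|\le8k$ such that
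\begin{enumerate}
\item[a)] $\ell(s)=\ell(s,x_i=0)+\ell(s,x_i=1)$ whenever $|s|<8k$ and $s$ does not set $x_i$;
\item[b)] $\ell(s)=0$ whenever $s$ falsifies a clause.
\end{enumerate}
For $|s|,|t|\le4k$, put $H_{st}=\ell(s\cup t)$, or $H_{st}=0$ if $s$ and $t$ conflict. List the empty assignment first. Let $\mathscr H$ be the space of these matrices. It is described by polynomially many linear equations, and every value of $\ell$ is an entry of $\m H$.

Given a satisfying assignment, let $\ell(s)=1$ if $s$ agrees with it and $\ell(s)=0$ otherwise. This gives the required matrix $\m v\m v^\T$. Hence, if $\mathscr H=\{\m0\}$, then $\Phi$ is unsatisfiable, and we replace $\mathscr H$ by the multiples of $\m I_N$.

Now let $\Phi$ be unsatisfiable and $\max|\ell|=1$. Choose $s$ maximizing $(2k)^{-|s|}|\ell(s)|$. Then
\[
|\ell(s)|\ge(2k)^{-8k},\qquad|\ell(t)|\le\frac{|\ell(s)|}{2k}\ \text{ if }|t|<|s| .
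\]

\emph{Case $|s|\ge k$.} Choose $k$ distinct restrictions $s_1,\ldots,s_k$ of $s$, each of size $\lfloor|s|/2\rfloor$. Consider the submatrix with rows $s_i$ and columns $s\setminus s_j$. Its diagonal entries equal $\ell(s)$. Its other entries are values of $\ell$ on proper restrictions of $s$. Its off-diagonal part therefore has spectral norm at most $|\ell(s)|/2$, and $\sigma_k(\m H)\ge|\ell(s)|/2$.

\emph{Case $|s|<k$.} We claim that every $t$ with $|t|\le4k-3$ and $\ell(t)\ne0$ has two conflicting extensions, each by at most three variables, on which $|\ell|\ge|\ell(t)|/8$.

By a), each variable $x_i$ not set by $t$ has a value $a_i$ with $|\ell(t,x_i=a_i)|\ge|\ell(t)|/2$. Together with $t$, these values form a full assignment, which falsifies some clause. Again by a), one of the at most eight extensions $t'$ of $t$ to the variables of that clause has $|\ell(t')|\ge|\ell(t)|/8$. By b), $t'$ satisfies the clause. So it gives some new variable $x_i$ a value different from $a_i$. The extensions $t'$ and $(t,x_i=a_i)$ prove the claim.

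Start from the list $\{s\}$. Replace one member by its two extensions, and do this $k-1$ times. We obtain $k$ pairwise conflicting assignments of size at most $4k$, on which $|\ell|\ge8^{-k}|\ell(s)|$. They index a diagonal principal submatrix of $\m H$, so $\sigma_k(\m H)\ge8^{-k}|\ell(s)|$.
\end{proof}

\section{Row compression}\label{app:compress}
To reach the factor $2-\varepsilon$, the large rank must be close to the number of rows. We use a quantitative real analogue of the rank-preserving matrix families of \cite{GabizonRaz}.

\begin{lemma}\label{lem:compress}
Fix $k$ and $\zeta>0$. In time polynomial in $N$, one can list integer matrices $\m S_1,\ldots,\m S_T$ of size $k\times N$, with entries bounded by a constant, that have the following property. For every $\m H\in\RR^{N\times N}$, at least $(1-\zeta)T$ of them satisfy
\[
\sigma_k(\m S_i\m H)\ge\sigma_k(\m H)/N^{O(1)} .
\]
\end{lemma}
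\begin{proof}
One can construct a list of polynomially many vectors in $\{\pm1\}^N$ such that a uniformly chosen member $\m\xi$ has unbiased, 4-wise independent coordinates \cite{ABI}. For a unit vector $\m y$, the variable $\m\xi^\T\m y$ has second moment $1$ and fourth moment at most $3$. By the Paley--Zygmund inequality, $|\m\xi^\T\m y|\ge1/2$ with probability at least $3/16$.

Let $\m z=\sum_{j=1}^hb_j\m\xi_j$, where the $\m\xi_j$ are independent copies of $\m\xi$ and the $b_j$ are independent and uniform in $\{1,\ldots,h\}$. If $|\m\xi_j^\T\m y|\ge1/2$ and all else is fixed, then at most one value of $b_j$ gives $|\m z^\T\m y|<1/4$. Hence
\[
\Pr\{|\m z^\T\m y|<1/4\}\le(13/16)^h+1/h\le\zeta/k
\]
for a large constant $h$. Let $\m S$ have $k$ independent rows distributed as $\m z^\T$. Our list consists of all outcomes, with multiplicity, and has polynomial length.

We may assume $N\ge k$. Put $\m Q=\tSVD_k(\m H)$, and expose the rows of $\m S\m Q$ one at a time. At each step, apply the last bound to $\m y=\m Q\m x$, where $\m x$ is a unit vector orthogonal to the earlier rows. With probability at least $1-\zeta$, every row is at distance at least $1/4$ from the span of the earlier ones. Then $|\det(\m S\m Q)|\ge4^{-k}$, and
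\[
\sigma_k(\m S\m H)\ge\sigma_k(\m S\m Q)\,\sigma_k(\m H)\ge4^{-k}\|\m S\|_2^{1-k}\sigma_k(\m H).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pencil}]
Take $k\ge2q/\varepsilon'$ and $\zeta=\varepsilon'/2$ in Lemmas~\ref{lem:moment} and~\ref{lem:compress}. Repeat the list so that $2^q$ divides $T$. By Gram--Schmidt orthogonalization and scaling by powers of two, compute a rational orthogonal basis of $\mathscr H$ with norms in $[1,2]$. This identifies $\m c\in\RR^p$, where $p=q\dim\mathscr H$, with a tuple $(\m H_1,\ldots,\m H_q)\in\mathscr H^q$. Norms change by a factor of at most $2$.

Let the $j$th entry of $\pi(\m c)$ be $(\m H_j)_{11}$. Let $\m\Psi(\m c)$ be block diagonal, with blocks
\[
\begin{bmatrix}\m e_1^\T\\ \m S_i\end{bmatrix}[\m H_1\ \cdots\ \m H_q],\qquad i=1,\ldots,T .
\]
Thus $n=(k+1)T$ and $m=qNT$. Put $r=qT$. Then $r\le\varepsilon'n$ and $p\le qN^2\le m^2$. In each block, mark the first $q$ rows and the first column of each $\m H_j$. Permute the $r$ marked rows and the $r$ marked columns to the front.

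If $\Phi$ is satisfiable, let $\m c_j$ have $\m H_j=\m v\m v^\T$ and all other components zero. Then $\pi(\m c_j)=\m e_j$. Since $v_1=1$, each row of a block of $\m\Psi(\m c_j)$ is a multiple of the first row of that block. Likewise, each column is a multiple of the marked column in its group. The coefficients are entries of $\m S_i\m v$ and of $\m v$, and they do not depend on $j$. These relations for the unmarked rows and columns form $\m N_1$ and $\m N_2$.

If $\Phi$ is unsatisfiable, then for every $\m c$ some $\m H_j$ has an entry of modulus at least $\|\m c\|/(N\sqrt q)$. By the two lemmas, at least $(1-\zeta)T$ blocks have $k$ singular values of size at least $\|\m c\|/\poly$. Finally, $(1-\zeta)kT\ge(1-\varepsilon'/2)^2n\ge(1-\varepsilon')n$.
\end{proof}

\end{document}
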